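# Excluded submatrices and bounded integrality gaps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\mathcal C$ be a class of (0,1)-matrices closed under taking submatrices. We show that the minimum cost covering problem has a bounded integrality gap on $\mathcal C$ if and only if, for some $s\ge2$ and $D$, the class contains no $(s,D)$-scattered matrix. Such a matrix has $s$ ones in each row, and its rows can be weighted so that no column shares more than a fraction $1/D$ of its weight with another column. For unit costs the matrices to be excluded are the nearly regular ones without a $2\times2$ block of ones. This determines the classes with $\varepsilon$-nets of size $O(1/\varepsilon)$.

Whenever the gap is bounded, it stays bounded for arbitrary right-hand sides and upper bounds. It tends to one as the smallest right-hand side grows, both for covering without upper bounds and for packing. For each fixed class, the solutions are found by a randomized polynomial-time algorithm. As an application, a class defined by finitely many excluded submatrices has a bounded gap if and only if one of them is a forest.

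KEY WORDS & PHRASES: *Integer programming, integrality gap, excluded submatrices, balanced matrices, $\varepsilon$-nets*

## 1. INTRODUCTION

The *balanced* matrices are the (0,1)-matrices in which the incidence matrix of an odd circuit does not occur as a submatrix. By theorems of BERGE [6] and FULKERSON et al. [9], they are exactly the matrices for which the covering problem on every submatrix is solved by linear programming. HOFFMAN, KOLEN & SAKAROVITCH [12] excluded all circuits of length at least three. For these *totally-balanced* matrices they found integer optimal solutions by a greedy algorithm, provided that the right-hand side is monotone in a suitable order of the rows.

We ask which submatrices must be excluded to keep the integer optimum within a constant factor of the fractional one, and what can then be said for arbitrary right-hand sides.

Submatrices are taken up to permutations of rows and columns. A class of (0,1)-matrices is *hereditary* if it is closed under taking submatrices. For an $n\times m$ (0,1)-matrix $A$ we consider the covering problem

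$$\text{(C)}\qquad \min\{cx \mid Ax\ge b,\ 0\le x\le u,\ x\text{ integer}\}$$

and the packing problem

$$\text{(P)}\qquad \max\{cx \mid Ax\le b,\ 0\le x\le u,\ x\text{ integer}\}.$$

The costs $c_j$ are positive, and the $b_i$ and $u_j$ are positive integers, with $u_j=\infty$ allowed. Only instances with a finite optimum are considered. The *gap* of an instance is the ratio, taken to be at least one, between its optimum and that of its linear relaxation. We identify a row with the set of columns in which it has a one.

Two kinds of matrices will be the obstructions. Let $s\ge2$ and $D\ge2$ be integers. Given nonnegative weights $y_R$ on the rows, let $y(j)$ be the weight of the rows containing column $j$, and $y(j,l)$ the weight of those containing both $j$ and $l$.

A matrix with exactly $s$ ones in each row is **$(s,D)$-scattered** if it admits weights, not all zero, with

$$(1.1)\qquad y(j,l)\le y(j)/D\qquad\text{for all } j\ne l .$$

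A matrix with exactly $s$ ones in each row is an **$(s,D)$-configuration** if it has no $2\times2$ submatrix of ones, its average column sum is at least $D$, and no column sum exceeds twice the average.

EXAMPLE 1.2. Let $q\ge\max(s,D)$ be prime. Take as columns the points of $\{1,\dots,s\}\times\mathbb Z_q$, and as rows the $q^2$ lines $\{(i,\alpha+\beta i)\mid 1\le i\le s\}$. Every column lies in $q$ rows, and two columns lie together in at most one. This matrix is an $(s,D)$-configuration, and it is $(s,D)$-scattered with $y=1$. □

EXAMPLE 1.3. A totally-balanced matrix with two ones in each row is the incidence matrix of a forest, possibly with repeated edges. A leaf of the forest formed by the rows of positive weight violates (1.1). So no totally-balanced matrix is $(2,2)$-scattered. In contrast, the edge-vertex incidence matrix of $K_{D,D}$ is balanced and $(2,D)$-scattered. □

We will prove that for a hereditary class $\mathcal C$ the following statements are equivalent (Theorem 3.7). All bounds are uniform over the matrices in $\mathcal C$ and over the costs.

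- **(a)** The gap of (C) with $b=1$ and $u=\infty$ is bounded.
- **(b)** The gap of (C) is bounded over all $b$ and $u$.
- **(c)** The gap of (C) with $u=\infty$ and all $b_i\ge B$ tends to one as $B\to\infty$.
- **(d)** The gap of (P), over all $u$ and all $b$ with $b_i\ge B$, tends to one as $B\to\infty$.
- **(e)** For some $s$ and $D$, no member of $\mathcal C$ is $(s,D)$-scattered.

If only unit costs are allowed, then (a)–(d) are equivalent to the following.

- **(e′)** For some $s$ and $D$, no member of $\mathcal C$ is an $(s,D)$-configuration.

Section 2 gives a rounding algorithm which proves that (e) and (e′) suffice. Section 3 shows that they are necessary. It also derives the consequences for balanced matrices, for $\varepsilon$-nets, and for classes with finitely many excluded submatrices. We do not try to optimize constants, and we do not decide whether (e′) implies (e).

For unit costs, statement (a) amounts to the existence of $\varepsilon$-nets of size $O(1/\varepsilon)$ (HAUSSLER & WELZL [11], EVEN et al. [8]). The closest earlier work is the quasi-uniform sampling of VARADARAJAN [21] and CHAN et al. [7], which BANSAL & PRUHS [5] extended to arbitrary $b$. It gives a bounded gap when every submatrix with $m$ columns has at most $mk^{O(1)}$ distinct rows of size at most $k$. Example 1.3 shows that this condition is not necessary, even for balanced matrices.

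We use the same kind of sampling, together with the digit-by-digit rounding of LOVÁSZ et al. [16]. Cutting geometric ranges into a few simpler parts is also a known device (ARONOV et al. [2]). The new point in Section 2 is that such parts always exist under (e) or (e′).

Unbounded gaps have been established for particular classes by ALON [1], PACH & TARDOS [17], KUPAVSKII et al. [14] and BALOGH & SOLYMOSI [4]. The last of these papers uses hypergraph containers [3,19], and Lemma 3.3 is an argument of that type. With costs of very different magnitudes, it is no longer enough to count containers. We replace the count by an entropy estimate, whose sampling step goes back to KATZ & TREVISAN [13].

## 2. THE ALGORITHM

In this section $s$ and $D$ are fixed, and "constant" means depending on $s$ and $D$ only. We assume one of the following.

- *Case 1.* No submatrix of $A$ is $(s,D)$-scattered.
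- *Case 2.* All costs equal one, and no submatrix of $A$ is an $(s,D)$-configuration.

The *traces* on a set $V$ of columns are the intersections of the rows with $V$. In both cases $A$ does not contain the matrix of Example 1.2. Hence, for some constant $v$, there is no set of $v$ columns all of whose subsets are traces. By the lemma of SAUER [18],

$$(2.1)\qquad\text{a set of $k$ columns has at most $(k+1)^v$ traces.}$$

The first lemma covers the short traces by a few small neighborhoods.

LEMMA 2.2. *There is a constant $\gamma$ with the following property. Let $V$ be a set of columns and let $k\ge2$ be an integer. In polynomial time one can find a set $F\subseteq V$ with $c(F)\le c(V)/k$, and sets $N(j)\subseteq V$ with $|N(j)|\le k^\gamma$ for $j\in V\setminus F$, such that the following holds.*

*If $R$ is a trace on $V$ with $|R|\le k$, and $T\subseteq R\setminus F$, then $T$ is covered by fewer than $s$ of the sets $N(j)$ with $j\in T$.*

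PROOF. Order $V$ by nonincreasing cost. Call an $s$-element set $E$ *admissible* if it lies in a trace of size at most $k$, and fix such a trace $R_E$.

We shall construct $F$ and a graph $H$ on $V$ so that every admissible set disjoint from $F$ contains an edge of $H$. Let $N(j)$ consist of $j$ and its earlier neighbors in $H$. The covering property then follows. Select the last element $j$ of $T$, remove $N(j)$ from $T$, and repeat. The selected elements are pairwise nonadjacent, so there are fewer than $s$ of them.

For the estimates, let $W\subseteq V$ contain each column independently with probability $1/k$. An admissible set $E$ *survives* if $R_E\cap W=E$. This has probability at least $k^{-s}/e$. The surviving sets are the rows of a submatrix of $A$ with column set $W$.

*Case 1.* Go through the admissible sets, giving each the largest weight $y_E$ compatible with the constraints

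$$y(j,l)\le\min(c_j,c_l)\qquad(j\ne l).$$

Let the edges of $H$ be the pairs whose constraint is tight at the end. Every admissible set contains such a pair.

The surviving sets always have total weight at most $Dc(W)$. Suppose not. As long as some column has $0<y(j)<Dc_j$ among the remaining surviving sets, delete the sets containing it. This removes weight at most $Dc(W)$, so positive weight remains. The remaining sets satisfy (1.1), which is impossible.

Taking expectations gives $\sum_E y_E\le eDk^{s-1}c(V)$. Therefore

$$\sum_j c_j\,(|N(j)|-1)=\sum_{\{j,l\}\in H}y(j,l)\le\binom s2\sum_Ey_E\le 2s^2Dk^{s-1}c(V).$$

It suffices to put into $F$ the columns with $|N(j)|-1>2s^2Dk^s$.

*Case 2.* Put

$$\beta=\frac1{esk^s},\qquad \Delta=\lceil\beta^{-s}\max(2D,40s)\rceil,\qquad \nu=\beta^s\Delta .$$

Choose a maximal family of admissible sets in which two members share at most one column and each column lies in at most $\Delta$ members. Let $F$ consist of the columns lying in exactly $\Delta$ members. Join two columns in $H$ if they lie in a common member.

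By maximality, every admissible set disjoint from $F$ contains an edge. Also $|N(j)|\le s\Delta$, which is polynomial in $k$. It remains to bound $|F|$.

Suppose $|F|>|V|/k$. The family then has more than $\Delta|V|/(sk)$ members, so for some $W$ more than $\beta\Delta|W|$ members survive. Repeatedly delete a column lying in fewer than $\beta\Delta$ of these, together with the members containing it. We obtain a nonempty submatrix with row sums $s$, with no $2\times2$ block of ones, and with column sums $d_j\in[\beta\Delta,\Delta]$.

Keep each column $j$ of this submatrix independently with probability $p_j=d_j/\Delta$. If all columns of a row $E$ are kept, keep $E$ with probability $\beta^s/\prod_{j\in E}p_j$. Each row is thus kept with probability $\beta^s$.

Given that $E$ is kept and $j\in E$, the other rows through $j$ are kept independently. Their number has mean and variance at most $\nu$, so it exceeds $3\nu/2$ with probability at most $4/\nu$. Discard $E$ if this happens for some $j\in E$. The conditional probability of discarding $E$ is at most $4s/\nu\le1/10$.

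The expected number of remaining ones is therefore at least $0.9\beta^s\sum_j d_j$. This is $0.9\nu$ times the expected number of kept columns. Hence some nonempty outcome has average column sum at least $0.9\nu\ge D$. Its column sums are at most $3\nu/2+1\le1.8\nu$. It is an $(s,D)$-configuration, a contradiction. □

Next we select nearly half of every trace, at little more than half of the total cost.

LEMMA 2.3. *There is a constant $\lambda$ with the following property. Given a set $V$ of columns and an integer $K\ge3$, one can sample in polynomial time a set $X\subseteq V$ with*

$$\mathbb E\,c(X)\le(\tfrac12+4/K)\,c(V),$$

*such that every outcome satisfies*

$$|X\cap R|\ge\tfrac12|R|-\lambda\sqrt{|R|\ln(|R|+K)}\qquad\text{for every trace $R$ on $V$.}$$

PROOF. Let $X_0$ be a uniformly random subset of $V$. Carry out the following for $k=K,2K,4K,\dots$, up to the first value which is at least $|V|$.

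Apply Lemma 2.2, and let $j\in V\setminus F$. Classify the traces of size at most $k$ by their intersection with $N(j)$, and choose one trace from each class. These are the *representatives* of $j$. A *piece* of $j$ is a set

$$(Q\cap R)\setminus(Q_1\cup\dots\cup Q_h),\qquad 0\le h\le s-2,$$

where $Q$ is a representative of $j$ and $R,Q_1,\dots,Q_h$ are traces. Applying (2.1) to $N(j)$ and to $Q$, we see that $j$ has at most

$$(k^\gamma+1)^v\,s\,(k+1)^{vs}\le k^{g}$$

pieces, for a constant $g\ge1$. They can be listed in polynomial time.

Call $j$ *bad* if one of its pieces $P$ satisfies

$$|X_0\cap P|<\tfrac12|P|-\sqrt{g|P|\ln k}.$$

By Hoeffding's inequality this has probability at most $k^g\cdot k^{-2g}\le1/k$.

Let $X$ consist of $X_0$ together with the sets $F$ and the bad columns for all values of $k$. The added columns have expected cost at most $\sum_k2c(V)/k\le4c(V)/K$.

Now let $R$ be a trace, and take the first $k$ with $k\ge|R|$. Let $T$ consist of the columns of $R$ which, for this $k$, are neither bad nor in $F$. By Lemma 2.2, $T$ is covered by sets $N(j_1),\dots,N(j_h)$ with $h<s$ and all $j_i\in T$. Let $Q_i$ be the representative of $j_i$ which agrees with $R$ on $N(j_i)$.

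The sets
$$P_i=(Q_i\cap R)\setminus(Q_1\cup\dots\cup Q_{i-1})$$
are disjoint and cover $T$, and $P_i$ is a piece of $j_i$. No $j_i$ is bad, and the columns of $R$ outside the $P_i$ all belong to $X$. Thus

$$|X\cap R|\ge\tfrac12|R|-\sum_i\sqrt{g|P_i|\ln k}\ge\tfrac12|R|-\sqrt{sg|R|\ln k}.$$

Since $k\le(|R|+K)^2$, we may take $\lambda=\sqrt{2sg}$. □

Algorithm R rounds a rational vector $x\ge0$, one binary digit at a time. It has an integer parameter $K\ge3$.

ALGORITHM R

```
begin obtain z by rounding x up to multiples of 2^(-L),
            with L so large that cz ≤ (1 + 1/K)cx;
      for h := L step -1 to 1
      do  V := { j | 2^h z_j is odd };
          sample X by Lemma 2.3, with 2^h K in place of K;
          z_j := z_j + 2^(-h) for all j in X;
          z_j := z_j - 2^(-h) for all j in V \ X
      od
end
```

A value of $L$ polynomial in the input length suffices. The *packing version* of the algorithm first rounds down, with $cz\ge(1-1/K)cx$, and it interchanges the two signs. Both versions end with an integer vector satisfying $\lfloor x\rfloor\le z\le\lceil x\rceil$.

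Put $\varphi(\beta)=\sqrt{\beta\ln(\beta+K)}$. For $\beta>0$ the function $\varphi$ is increasing and $\varphi(\beta)/\beta$ is decreasing.

PROPERTY 2.4. *There is a constant $\mu$ such that, for every row $i$ and every $\beta>0$, the following hold.*

1. *Algorithm R gives $\mathbb E\,cz\le e^{9/K}cx$. If $(Ax)_i\ge\beta$, then $(Az)_i\ge\beta-\mu\varphi(\beta)$.*
2. *Its packing version gives $\mathbb E\,cz\ge(1-9/K)cx$. If $(Ax)_i\le\beta-\mu\varphi(\beta)$, then $(Az)_i\le\beta$.*

PROOF. At the start of step $h$ we have $2^{-h}c(V)\le cz$. The step therefore multiplies the expected cost by at most $1+8/(2^hK)$. In the packing version the factor is at least $1-8/(2^hK)$. This gives both cost estimates.

Let $a=(Az)_i$ at the start of step $h$. The trace of row $i$ on $V$ has at most $2^ha$ elements. By Lemma 2.3, the step decreases $a$ by at most

$$\mu_h\varphi(a),\qquad\text{where }\ \mu_h=2\lambda\sqrt{(h+1)2^{-h}}.$$

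In the packing version this bounds the increase instead. Put $\mu=\sum_{h\ge1}\mu_h$.

For part 1, consider the last step $h$ which starts with $a\ge\beta$. Since $\varphi(a)/a\le\varphi(\beta)/\beta$ and row values are nonnegative, this step ends with a value of at least $\beta-\mu_h\varphi(\beta)$. Each later step $h'$ starts below $\beta$, and so loses at most $\mu_{h'}\varphi(\beta)$.

For part 2, induction on the steps shows that the value never exceeds $\beta$, because step $h$ then adds at most $\mu_h\varphi(\beta)$. □

THEOREM 2.5. *In Cases 1 and 2 the gap of* (C) *is at most a constant, for all $b$ and $u$. If all $b_i\ge B$ and $B$ exceeds a constant, then the gap of* (P)*, and that of* (C) *with $u=\infty$, is*

$$1+O\big(\sqrt{\log B/B}\,\big).$$

*Feasible solutions which meet these bounds in expectation can be found in randomized polynomial time.*

PROOF. Let $x$ be an optimal solution of the relaxation.

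For the first statement take $K=3$. Choose a constant $\alpha\ge2$ such that $\beta-\mu\varphi(\beta)\ge\beta/2$ for all $\beta\ge\alpha$. Set $z_j=u_j$ whenever $\alpha x_j\ge u_j$, and apply Algorithm R to $\alpha x$ on the other columns. The upper bounds are respected.

Suppose the columns fixed at their upper bounds leave row $i$ with a demand $b_i'\ge1$. Then $\alpha x$ contributes at least $\alpha b_i'$ to this row on the other columns. After rounding, these columns contribute at least $\alpha b_i'/2\ge b_i'$. So $z$ is feasible, and $\mathbb E\,cz\le e^3\alpha\,cx$.

For the second statement take $K=B$, and choose a rational $\delta\le\frac12$ between $\mu\varphi(B)/B$ and twice this number. Then $\beta-\mu\varphi(\beta)\ge(1-\delta)\beta$ for all $\beta\ge B$. For (C), apply Algorithm R to $x/(1-\delta)$. For (P), apply the packing version to $(1-\delta)x$. Property 2.4 gives feasibility and the stated bounds. □

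## 3. THE EXCLUDED SUBMATRICES

An obstruction need not itself have a large gap. In Example 1.2 with unit costs, the $q$ points with first coordinate 1 form an optimal fractional cover. We show, however, that an obstruction with suitable parameters always has a submatrix with a large gap.

A *layered system* has a column set $V=\{1,\dots,m\}$, partitioned into $V_1,\dots,V_s$, and numbers $c_1\ge\dots\ge c_m>0$. Every row has the form

$$R=\{a_1<\dots<a_s\},\qquad a_p\in V_p,$$

and the rows carry nonnegative weights with

$$(3.1)\qquad y(j)\le c_j,\qquad y(j,l)\le c_j/D\quad(j\ne l).$$

These conditions are preserved when weights are decreased. We write $C=\sum_jc_j$ and $w(Y)=\sum_{j\in Y}y(j)$. In a sum over rows, $a_p$ denotes the $p$-th column of the row in question.

The first lemma says that a random sign on a column cannot be predicted from labels on the earlier columns of a row and on one further column. This holds even when the labels are chosen after the signs.

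LEMMA 3.2. *Fix $s$ and $\alpha\in(0,1)$, and let $D$ be sufficiently large. In a layered system let $p\ne q$ be positions, let $S\subseteq\{1,\dots,p-1\}$, and let $\epsilon_j$ $(j\in V)$ be independent uniform signs. Then*

$$\mathbb E\,\max_{Z,f}\ \sum_Ry_R\,\epsilon_{a_p}f(a_q)\prod_{i\in S}Z(a_i)\le10\alpha C,$$

*where the maximum is over all $Z:V\to\{0,1\}$ and $f:V\to[0,1]$.*

PROOF. Choose maximizers $Z$ and $f$ as functions of the signs. By linearity we may take $f$ to be (0,1)-valued. Call a row *biased* if

$$\mathbb E\Big[\epsilon_{a_p}f(a_q)\prod_{i\in S}Z(a_i)\Big]>\alpha.$$

The other rows contribute at most $\alpha C$. It suffices to show that the biased rows have weight at most $9\alpha C$.

Let $F$ contain each column independently with probability $\rho=\alpha^3$. For fixed $F$, let $\Phi_j$ be the list of all $\epsilon_l$ with $l<j$ and all $Z(l)$ with $l<j$, $l\in F$. Define the mutual informations, with natural logarithms,

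$$J_j=I(\epsilon_j;\Phi_j),\qquad M_{jl}=I(\epsilon_j;f(l)\mid\Phi_j).$$

The signs are independent. So by the chain rule, $\sum_{j\le i}J_j$ is at most the entropy of $Z$ on $F\cap\{1,\dots,i\}$, and hence at most the size of that set. Since the $c_j$ are nonincreasing, summation by parts gives

$$\mathbb E_F\sum_jc_jJ_j\le\rho C .$$

The list $\Phi_{j+1}$ contains $\Phi_j$ and $\epsilon_j$. Therefore $\sum_jM_{jl}$ is at most the entropy of $f(l)$, which is less than one. By (3.1),

$$\sum_Ry_RM_{a_pa_q}\le C/D .$$

Call a row *exposed* if $a_i\in F$ for all $i\in S$. For a uniform sign $\epsilon$ and a function $|g|\le1$, Pinsker's inequality gives $(\mathbb E\,\epsilon\, g(\Xi))^2\le2I(\epsilon;\Xi)$ for any finite random variable $\Xi$. Taking $\Xi=(\Phi_{a_p},f(a_q))$, we see that every biased exposed row satisfies

$$\alpha^2/2\le J_{a_p}+M_{a_pa_q}.$$

Let $\beta_j$ be the weight of the biased rows with $a_p=j$, and let $\beta_j'$ be the weight of those among them which are exposed. Call $j$ *heavy* if $\beta_j\ge\alpha c_j$.

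The mean of $\beta_j'$ is $\rho^{|S|}\beta_j$. Rows which share only the column $j$ are exposed independently, so by (3.1) the variance is at most $\beta_jsc_j/D$. For large $D$, Chebyshev's inequality shows that a heavy $j$ has $\beta_j'\ge\rho^s\alpha c_j/2$ with probability at least $\frac12$. In that event, averaging over its biased exposed rows gives

$$\frac{\alpha^2}2c_j\le c_jJ_j+\frac2{\rho^s\alpha}\sum_{R:\,a_p=j}y_RM_{ja_q}.$$

The right-hand side is always nonnegative. Taking expectations and summing, we obtain for large $D$

$$\frac{\alpha^2}4\sum_{j\text{ heavy}}c_j\le\rho C+\frac{2C}{\rho^s\alpha D}\le2\alpha^3C .$$

Since $\beta_j\le c_j$, the biased rows at heavy columns have weight at most $8\alpha C$. The remaining biased rows have weight at most $\alpha C$. □

LEMMA 3.3. *For every $t\ge2$ there is an $s$ such that the following holds for every $\delta>0$, provided $D$ is sufficiently large in terms of $t$ and $\delta$.*

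*In a layered system with $\sum_Ry_R\ge\delta C$ there is a set $U$ of columns, all with $y(j)>0$, such that every $Y\subseteq U$ meeting all $t$-element traces on $U$ has $w(Y)\ge w(V)/4$.*

PROOF. Define numbers $\theta_r$ and $\tau_r$, for $r=t,t-1,\dots,1$, by

$$\theta_t=1/s,\qquad \tau_r=\sqrt{1/s+4\theta_r},\qquad \theta_r=4t\,\tau_{r+1}\quad(r<t).$$

They tend to zero as $s\to\infty$. Fix $s>t$ with $\tau_1<1/16$.

Delete rows and columns of weight zero, and scale $y$ and $c$ so that $\sum_R y_R=1$. Then $w(V)=s$ and $C\le1/\delta$. Suppose that every $U$ has a subset $Y$ which meets all $t$-element traces on $U$ and has $w(Y)<s/4$. Put $Z=U\setminus Y$, and identify $Z$ with its indicator function.

Choose $U$ uniformly at random, and independently choose a row $R$ with probabilities $y_R$. For a function $g$ on $V$ which depends on $U$, write

$$\langle g\rangle=\frac1s\sum_{p=1}^s\mathbb E\,g(a_p).$$

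Since $\mathbb E\,w(U)=s/2$, we have $\langle Z\rangle\ge1/4$.

We shall enlarge $Z$ to a function $f_1$ which is small on rows disjoint from $U$. We then show that $f_1$ cannot distinguish these rows from the others.

*Step 1: construction of $f_1$.* For a set $S$ of positions and a position $p\notin S$, put

$$\begin{aligned}
\psi_S&=2^s\cdot\mathbf 1[\,a_i\in Z\text{ for }i\in S,\ \ a_i\notin U\text{ for }i\notin S\,],\\
\psi_{S,p}&=2^{s-1}\cdot\mathbf 1[\,a_i\in Z\text{ for }i\in S,\ \ a_i\notin U\text{ for }i\notin S\cup\{p\}\,].
\end{aligned}$$

Then $\mathbb E\psi_S\le1$, and

$$(3.4)\qquad \psi_S=2\psi_{S,p}\mathbf 1[a_p\notin U],\qquad \psi_{S\cup\{p\}}=2\psi_{S,p}Z(a_p).$$

Write $S<p$ if all elements of $S$ are less than $p$. Define functions $G_r$ and $f_r$ in the order $r=t,\dots,1$. For $j\in V_p$, let

$$\begin{aligned}
G_t(j)&=s^{1-t}\sum_{S<p,\ |S|=t-1}\mathbb E[\psi_{S,p}\mid U,\ a_p=j],\\
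G_r(j)&=s^{-r}\sum_{S<p,\ |S|=r-1}\ \sum_{q>p}\mathbb E[\psi_{S,p}f_{r+1}(a_q)\mid U,\ a_p=j]\qquad(r<t),\\
f_r(j)&=\max\Big(0,\ 1-\sum_{h=r}^tG_h(j)/\theta_h\Big).
\end{aligned}$$

Clearly $0\le f_1\le\dots\le f_t\le1$ and $f_rG_r\le\theta_r$. Put

$$\eta_r=s^{-r}\sum_{|S|=r-1}\ \sum_{p>S}\mathbb E[\psi_Sf_r(a_p)].$$

We claim that $\eta_r\le\tau_r$ for all $r$. For $r=t$, (3.4) gives

$$\eta_t\le2\langle f_tG_t\rangle\le2/s\le\tau_t.$$

For $r<t$ we use

$$\Big(\frac1s\sum_{p>S}f_r(a_p)\Big)^2\le\frac1s+\frac2{s^2}\sum_{S<p<q}f_r(a_p)f_{r+1}(a_q).$$

Since $s^{1-r}\sum_{|S|=r-1}\mathbb E\psi_S\le1$, the Cauchy–Schwarz inequality and (3.4) give

$$\eta_r^2\le1/s+4\langle f_rG_r\rangle\le\tau_r^2 .$$

This proves the claim.

The set $Z$ contains no $t$-element trace on $U$, so $\langle ZG_t\rangle=0$. For $r<t$, (3.4) gives

$$\langle ZG_r\rangle=\eta_{r+1}/2\le\theta_r/(8t).$$

Hence $\langle Z(1-f_1)\rangle\le\sum_r\langle ZG_r\rangle/\theta_r\le1/8$. We have obtained

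$$(3.5)\qquad \langle f_1\rangle\ge1/8,\qquad \eta_1<1/16 .$$

*Step 2: we have $\eta_1\ge\langle f_1\rangle-o(1)$ as $D\to\infty$.* This will contradict (3.5).

Let $\epsilon_j=1$ for $j\in U$ and $\epsilon_j=-1$ otherwise. By (3.4),

$$\eta_1=\frac1s\sum_p\mathbb E\big[\psi_{\emptyset,p}\,(1-\epsilon_{a_p})\,f_1(a_p)\big].$$

For $j\in V_p$, consider $\sum_{R\ni j}y_R(\psi_{\emptyset,p}-1)$ as a function of $U$. It has mean zero. Terms whose rows share only $j$ are independent, so by (3.1) its variance is at most $2^ssc_j^2/D$. Replacing $\psi_{\emptyset,p}$ by 1 therefore changes $\eta_1$ by at most $2C\sqrt{2^ss/D}$. Thus

$$\eta_1\ge\langle f_1\rangle-\langle\epsilon f_1\rangle-o(1).$$

It remains to bound $\langle\epsilon f_1\rangle$ from above. We use the contraction principle ([15]; in this form [20, Lemma 26.9]). It states that for a bounded set $\mathcal T$ of real vectors and 1-Lipschitz functions $\phi_j$,

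$$\mathbb E\sup_{\xi\in\mathcal T}\sum_j\epsilon_j\phi_j(\xi_j)\le\mathbb E\sup_{\xi\in\mathcal T}\sum_j\epsilon_j\xi_j .$$

Fix $p$, and condition on $U\setminus V_p$. For $j\in V_p$ we have

$$y(j)f_1(j)=\max(0,\ y(j)-\xi_j),\qquad\text{where }\ \xi_j=y(j)\sum_rG_r(j)/\theta_r .$$

Let $\mathcal T$ be the set of all vectors $\xi$ given by this formula when, in the definitions of the $G_r$, the functions $Z:V\to\{0,1\}$ and $f_2,\dots,f_t:V\to[0,1]$ are arbitrary. This set does not depend on the signs on $V_p$, and it always contains the actual vector $\xi$.

The sum $\sum_{j\in V_p}\epsilon_j\xi_j$ is a nonnegative combination of sums of the form treated in Lemma 3.2, with the decreased weights

$$y_R\cdot\mathbf 1[\,a_i\notin U\text{ for }i\notin S\cup\{p\}\,].$$

For the terms coming from $G_t$, take $f=1$ and any $q\ne p$. The number of terms and their coefficients depend only on $s$ and $t$. The contraction principle and Lemma 3.2 now give

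$$\mathbb E\sum_{j\in V_p}\epsilon_j\,y(j)f_1(j)\le o(1)\,C,$$

uniformly in $U\setminus V_p$. Summing over $p$ yields $\langle\epsilon f_1\rangle\le o(1)$, as required. □

THEOREM 3.6. *For every $t\ge2$ there are $s$ and $D$ with the following properties.*

1. *Every $(s,D)$-scattered matrix has a submatrix with $t$ ones in each row which, for suitable positive costs, has no cover costing less than $1/16$ of the total cost of its columns.*
2. *Every $(s,D)$-configuration has such a submatrix with unit costs.*

PROOF. Take $s$ from Lemma 3.3. In both parts, assign the columns independently and uniformly to $V_1,\dots,V_s$.

For part 1, discard rows and columns of weight zero. Put $c_j=y(j)$, and number the columns by nonincreasing $c_j$. Retain the rows with $a_p\in V_p$ for all $p$. For some assignment, the retained rows carry a fraction at least $s^{-s}$ of the weight. They form a layered system, and Lemma 3.3 applies with $\delta=s^{-s-1}$.

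Take the columns in $U$ and the retained rows with exactly $t$ ones in $U$. Give column $j$ the cost $w(\{j\})$, computed in the layered system. Every cover costs at least $w(V)/4\ge w(U)/4$.

For part 2, let the configuration have $m$ columns and average column sum $d\ge D$. Retain, with weight one, the rows which meet every $V_p$. Number the columns part by part, and put $c_j=2d$. This is a layered system.

Let $\kappa=s!/s^s$. Two rows through column $j$ share no other column. Hence $y(j)$ is binomially distributed, with at most $2d$ trials and success probability $\kappa$. The total excess $\zeta=\sum_j\max(0,\,y(j)-2\kappa d)$ therefore has mean at most $m\sqrt{2\kappa d}$, whereas $w(V)$ has mean $\kappa dm$. For large $D$, some assignment satisfies

$$w(V)-4\zeta\ge\kappa dm/2 .$$

Lemma 3.3 applies with $\delta=\kappa/(4s)$. Form the submatrix as in part 1. Each of its covers $Y$ satisfies

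$$2\kappa d\,|Y|\ge w(Y)-\zeta\ge\kappa dm/8 .$$

So $|Y|\ge m/16\ge|U|/16$. □

We can now prove the characterization.

THEOREM 3.7. *Let $\mathcal C$ be a hereditary class of (0,1)-matrices. With arbitrary positive costs, the statements* (a)–(e) *of Section 1 are equivalent. With unit costs, the statements* (a)–(d) *and* (e′) *are equivalent.*

*When they hold, the gaps in* (c) *and* (d) *are $1+O(\sqrt{\log B/B})$ as $B\to\infty$. For fixed $\mathcal C$, feasible solutions meeting these bounds, and a constant bound in* (b)*, in expectation can be found in randomized polynomial time.*

PROOF. By Theorem 2.5, statement (e) implies (b), (c), (d) and the additional assertions. The same holds for (e′) with unit costs.

Clearly (b) implies (a). If (c) holds, choose $B$ for which the gap is at most 2. An integer solution with all demands equal to $B$ is in particular a cover. Hence (a) holds with the bound $2B$.

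Suppose finally that (e) fails, or that (e′) fails in the case of unit costs. For every $t$, the class then contains a submatrix as in Theorem 3.6. Let $U$ be its set of columns.

The vector with all entries $1/t$ is a fractional cover. So the gap in (a) is at least $t/16$, and (a) fails.

Consider also (P) with all $b_i=t-1$ and all $u_j=1$. The complement of an integer solution is a cover, so the integer optimum is at most $\frac{15}{16}c(U)$. The relaxation has value at least $(1-1/t)c(U)$. Hence (d) fails as well. □

Call a (0,1)-matrix a *forest* if the bipartite graph joining each row to its columns has no circuit.

COROLLARY 3.8. *Let $\mathcal C$ consist of the (0,1)-matrices which contain no member of a given finite list as a submatrix. If the list contains a forest, then* (a)–(d) *hold for arbitrary costs. Otherwise they all fail, even for unit costs.*

PROOF. Suppose the list contains a forest. By adding rows and columns, extend it to a tree with $h\ge2$ vertices, rooted at a column. We show that every $(h+1,D)$-scattered matrix with $D>h(h+1)$ contains this tree. This proves (e).

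Map the root to a column of positive weight, and embed the rows of the tree in order of their distance from the root. Let $Q$ be the set of all columns in the rows selected so far. Suppose the next row of the tree is a child of a column already mapped to $j$.

Since $|Q|<D$, (1.1) shows that some row of positive weight contains $j$ and avoids $Q\setminus\{j\}$. Select it, and map the children of the tree row to distinct other columns of the selected row. The new row contains no earlier column except $j$, and the new columns lie in no earlier row. We therefore obtain the tree as a submatrix.

Suppose next that every matrix in the list has a circuit. For all $s,D\ge2$ there are finite bipartite graphs of arbitrarily large girth with degree $s$ on one side and degree $D$ on the other (FÜREDI et al. [10]). For large girth these give $(s,D)$-configurations in $\mathcal C$. So (e′) fails, and Theorem 3.7 applies. □

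COROLLARY 3.9. *For a hereditary class $\mathcal C$, statement* (e′) *holds if and only if there is a constant $g$ with the following property. For every matrix in $\mathcal C$, every probability measure on its columns and every $\varepsilon>0$, some set of at most $g/\varepsilon$ columns meets all rows of measure at least $\varepsilon$.*

PROOF. The measure divided by $\varepsilon$ is a fractional cover of these rows. So the property follows from (a) for unit costs. If (e′) fails, take the uniform measure and $\varepsilon=t/|U|$ in part 2 of Theorem 3.6. At least $t/(16\varepsilon)$ columns are then needed, and $t$ is arbitrary. □

In particular, suppose that the $n\times m$ members of $\mathcal C$ without a $2\times2$ block of ones have $O(n+m)$ ones. Then (e′) holds both for $\mathcal C$ and for its class of transposes. So both have $\varepsilon$-nets of size $O(1/\varepsilon)$.

We return finally to balanced matrices. They satisfy (a) with gap one [9], so Theorem 3.7 gives (b), (c) and (d) for them. Balancedness is preserved by transposition and by appending unit columns. The conclusions therefore apply to the primal and dual problems of [12] with any balanced matrix, whatever the order of the entries of $b$. The primal problem has a bounded gap, which tends to one as the smallest demand grows. The gap of the dual problem tends to one as the smallest capacity grows.
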